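# The distribution of the number of pivots needed to solve parametric linear programs with randomly reversed inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse at random the inequalities of a nondegenerate parametric linear program with $d$ variables and $m+d$ inequalities, and put $\mu=\min(m,d)$. Adler showed that the expected number of optimal bases, given that there is one, is at most $\mu+1$ for all data. We ask which distributions this number can have. Suppose that $\mu\to\infty$ and $(m+d)/\mu^2\to\infty$. If the data may be selected at random, every law on $[0,\infty)$ with mean at most $1/2$ is a limit law of this number divided by $\mu$, while every limit law has mean at most $1$. In the same range, explicit data give the St. Petersburg distribution. For arbitrary $m$ and $d$ with $\mu\ge2$, Markov's inequality is sharp up to a factor $O(\log t)$ at every threshold $\mu\le t\le 2^{\mu/800}$. Hence all moments of order greater than one can be exponential in $\mu$. This last conclusion also holds for the lexicographic Self-Dual Simplex method.

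## Introduction

Adler [1] and Haimovich [9] found that the average length of a parametric Simplex path can be computed with almost no knowledge of the program. One takes any nondegenerate data and chooses the directions of the $n=m+d$ inequalities by coin tosses. Let $S$ be the set of bases which are optimal for some value of the parameter. Given $S\ne\emptyset$, the path has $|S|-1$ pivots, and the expectation of $|S|$ is an explicit function of $m$ and $d$, at most $\mu+1$. In the same model, Adler and Megiddo [3], Todd [16] and Adler, Karp and Shamir [2] obtained complete algorithms with $O(\mu^2)$ expected pivots.

These are statements about the mean. Adler [1, section 6(e)] leaves the variance open, and notes that it is very small in experiments. Küfer [11] studied the variance for rotationally symmetric data. For arbitrary data with random signs, we know of no tail estimate beyond Markov's inequality. We ask a broader question: *what does the model determine about the distribution of $|S|$, other than its mean?* The answer is very little.

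(i) If $\mu\to\infty$ and $n/\mu^2\to\infty$, a law on $[0,\infty)$ is a limit law of a positive constant multiple of $|S|/\mu$, for suitable randomly selected data, if and only if it has a finite mean (Theorem 3.2).

(ii) For $n$ much larger than $d^2$, there is a parametric objective program in which $|S|=2^k$ with conditional probability about $2^{-k}$. Three quarters of its nonempty paths have at most four bases, up to a small error. Yet almost every basis lies on a path of $2^d$ bases (Theorem 3.1).

(iii) For arbitrary $m,d$ with $\mu\ge 2$ and $\mu\le t\le2^{\mu/800}$, the conditional probability that $|S|\ge t$ can be at least a constant times $\mu/(t\log t)$. So no moment of order greater than one has a bound subexponential in $\mu$ (Theorem 4.1). The same is true of the moments of the lexicographic Self-Dual method (Theorem 5.1).

Single exponential paths are well known. They were constructed by Murty [14] and Goldfarb [8], following Klee and Minty [10]; see also [5,7]. We use their idea of doubling a path with each new dimension. A single long path, however, does not give these results. For example, take a parametric objective with $m=d$. The upper bound theorem [13] allows at most $(27/4)^{d/2+o(d)}$ bases on a path, and there are $4^{d-o(d)}$ nonempty paths. So one path contributes exponentially little to any moment of order at most $1.45$. What is needed is exponentially many long paths in one arrangement of hyperplanes.

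Our matrices realize the unions of rank one oriented matroids of Lawrence and Weinberg [12]; see also Ramírez Alfonsín [15]. Their minors are governed by one dominant term, as in the tropical Simplex method [4]. The abundance of cubical cells in the special case of cyclic arrangements was used by Deza and Xie [6]. The new part is the choice of signs which controls the parametric paths of nearly all these cells at once.

Section 1 recalls the model and section 2 introduces the matrices. Section 3 proves (i) and (ii). Sections 4 and 5 prove (iii), and section 6 lists what remains open.

## Notation

We write $[n]=\{1,\dots,n\}$, and list the elements of a set of indices in increasing order. The unit vectors are $e_1,e_2,\dots$. The symbols $\Pr^*$ and $E^*$ denote probability and expectation conditioned on $S\neq\emptyset$, and $\kappa_1,\kappa_2,\dots$ are positive absolute constants. We assume $\mu\ge2$ throughout. Proofs end with ⊠.

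## 1. The Model

Let $A\in R^{m\times d}$ and consider

$$P(\theta):\quad \max\ (c+\theta c')^Tx\quad\text{s.t. } Ax\le b+\theta b',\ x\ge0 .$$

The program is of *type (c)* if $b'=0$, of *type (b)* if $c'=0$, and of *type (cb)* otherwise. The data are *full* if all maximal minors of $(A,I,b,b')$ and $(A^T,I,c,c')$ are nonzero, where a zero vector $b'$ or $c'$ is omitted.

An *occurrence* is obtained by reversing some of the $n$ inequalities, or equivalently by negating rows and columns of the data. The $2^n$ occurrences are equally likely. As in [1], the data may themselves be selected at random before the signs are chosen.

**Theorem 1.1** (Adler [1, sections 3 and 4]). For full data, the number $Z$ of occurrences with $S\ne\emptyset$ is

$$\binom{n+1}{d},\qquad\binom{n+1}{d+1},\qquad\binom{n+1}{d+1}+\binom n{d-1}$$

for types (c), (b) and (cb) respectively. In each case $E^*|S|\le\mu+1$.

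Markov's inequality therefore gives

$$\Pr{}^*[\,|S|\ge t\,]\le(\mu+1)/t.\tag{1.1}$$

Passing to the dual interchanges $m$ with $d$ and type (b) with type (c), and preserves $|S|$. In sections 2 to 4 we therefore assume $d=\mu\le m$. We put $D=d$ for type (c) and $D=d+1$ for the other types. Then $n\ge2D-2$, and

$$Z\le\binom{n+2}{D},\qquad Z\le4\binom nD.\tag{1.2}$$

## 2. Preliminary Results

A *table* is a choice of signs $\varepsilon_r(i)=\pm1$ for $i\in[n]$ and $0\le r\le D$. Given a table, put $\tau=(D+1)!$ and

$$\Gamma_{ir}=\varepsilon_r(i)\,\tau^{ri},\qquad s_i(y)=\Gamma_{i0}+\sum_{r=1}^D\Gamma_{ir}y_r\quad(y\in R^D).$$

**Lemma 2.1.** Every minor of $\Gamma$ is nonzero and has the sign of the product of its diagonal entries.

*Proof:* By the rearrangement inequality, each other term of the determinant is smaller in absolute value by a factor of at least $\tau$. There are fewer than $\tau$ such terms. ⊠

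Thus each $D$-subset $B$ of $[n]$ determines a point $v_B$ at which exactly the $s_i$ with $i\in B$ vanish. Put $u_r(i)=\varepsilon_r(i)\varepsilon_{r+1}(i)$. For a set $I=\{i_1,i_2,\dots\}$ define

$$p_j(I)=\prod_{l\le j}\bigl(-u_{l-1}(i_l)\bigr),\qquad q_j(I)=\prod_{l\le j}\bigl(-u_{l+1}(i_l)\bigr).$$

**Lemma 2.2.**

(a) If $i\notin B$ and exactly $j$ elements of $B$ are smaller than $i$, then $s_i(v_B)$ has the sign $p_j(B)\varepsilon_j(i)$.

(b) For $E=\{i_1,\dots,i_{D-1}\}$ there are unique numbers $\theta_E$ and $\lambda_i$ with
$$e_2+\theta_Ee_1=\sum_{i\in E}\lambda_i\nabla s_i.$$
The sign of $\lambda_{i_j}$ is $q_{j-1}(E)\,\varepsilon_{j+1}(i_j)$.

*Proof:* Write $\Gamma[I;r..r']$ for the minor with rows $I$ and columns $r,\dots,r'$. Cramer's rule gives

$$s_i(v_B)=(-1)^j\,\frac{\Gamma[B\cup\{i\};0..D]}{\Gamma[B;1..D]},\qquad \lambda_{i_j}=(-1)^{j-1}\frac{\Gamma[E\setminus\{i_j\};3..D]}{\Gamma[E;2..D]}.$$

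In (b) the coordinates $2,\dots,D$ determine $\lambda$, and the first coordinate then determines $\theta_E$. Now apply Lemma 2.1 and cancel the common factors. ⊠

For $\sigma\in\{\pm1\}^n$ let $C_\sigma=\{y:\sigma(i)s_i(y)\ge0\text{ for all }i\}$. Call a $(D-1)$-set $E$ a *lower edge* of $\sigma$ if

- $C_\sigma$ contains $v_B$ for two different sets $B\supset E$, and
- $\sigma(i)\lambda_i>0$ for all $i\in E$.

Let $L(\sigma)$ be the number of lower edges. They are the bounded edges on the lower boundary of the projection of $C_\sigma$ to the $(y_1,y_2)$ plane.

**Lemma 2.3.** For each table and each type there are full data, with occurrences indexed by $\sigma$, such that $|S|\ge L(\sigma)$. If $C_\sigma$ is nonempty and bounded, then $|S|=L(\sigma)+1$ for type (c), and $|S|=L(\sigma)$ for the other types.

*Proof:* For type (c), minimize $y_2+\theta y_1$ over $C_\sigma$. For type (b), minimize $y_2$ over $C_\sigma$ with $y_1=\theta$ held fixed. In either case, taking $s_1,\dots,s_d$ as the variables gives the form of section 1. The minors in the definition of fullness are nonzero multiples of minors of $\Gamma$, so the data are full.

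Consider type (c). By Lemma 2.2(b), each multiplier of a basis vanishes for exactly one $\theta$, and no two vanish together. So the interval on which a member of $S$ is optimal has an interior, where that basis is the only optimal one. These intervals cover the interval of all $\theta$ with an optimal solution. The common endpoints of consecutive intervals correspond one to one to the lower edges. Hence $|S|=L+1$ whenever $S\ne\emptyset$.

For type (b), a basis is a $(D-1)$-set $E$, and its multipliers are those of Lemma 2.2(b). It belongs to $S$ exactly when they have the signs $\sigma(i)$ and the line $\{s_i=0,\ i\in E\}$ meets $C_\sigma$. Every lower edge qualifies. If $C_\sigma$ is bounded, such a line meets it in a segment with two different endpoints, so nothing else qualifies.

For type (cb), add to the type (b) program a generic $c'$. Take it so small that no multiplier changes sign for $|\theta|\le\max_B|y_1(v_B)|$. Every lower edge lies in this range of $y_1$, and so does every bounded $C_\sigma$. The preceding argument then applies unchanged. ⊠

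## 3. The Distribution of $|S|$ When $n$ Is Large

In this section $n>7D^2$. Let $\chi$ and $w$ be the periodic sequences

$$\chi=(+,+,-,-,\dots),\qquad w=(+,-,+,-,\dots).$$

Given $F\subset[D-1]$, define a table by $\varepsilon_0=1$, $u_0=\chi$, and

$$u_r=u_{r-1}w\ \text{ if }r\in F,\qquad u_r=u_{r-1}\ \text{ if }r\notin F.$$

Each $u_r$ equals $\chi$ or $\chi w=(+,-,-,+,\dots)$.

Call $G=\{g_1,\dots,g_D\}$ *spaced* if $g_j\in\{2z_j-1,2z_j\}$, where $z_0=0$, $z_j\ge z_{j-1}+3$ and $2z_D\le n$. For a uniformly chosen spaced set, the signs $w(g_j)$ are independent and uniform. Put $g_0=0$, $g_{D+1}=n+1$, $p_j=p_j(G)$, and

$$\sigma^G(i)=p_j\varepsilon_j(i)\qquad(g_j\le i<g_{j+1}).$$

Let $f_j$ be the largest index below $g_j$ with $u_{j-1}(f_j)=u_{j-1}(g_j)$. Then $f_j$ is $g_j-1$ or $g_j-3$. So $f_j>g_{j-1}$ and $w(f_j)=-w(g_j)$.

**Lemma 3.1.** For spaced $G$, the set $C_{\sigma^G}$ is a combinatorial cube. Its vertices are the $v_B$ with $B=\{i_1,\dots,i_D\}$ and $i_j\in\{f_j,g_j\}$. The $\sigma^G$ are distinct, and their number is at least $(1-7D^2/n)Z$.

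*Proof:* For such $B$ we have $p_j(B)=p_j$ for all $j$. By Lemma 2.2(a), the sign of $s_i(v_B)$ for $i\notin B$ is $\sigma^G(i)$, except possibly when $i_j=f_j<i<g_j$. In that case $u_{j-1}(i)=-u_{j-1}(g_j)$, so the sign is
$$p_j\varepsilon_j(i)=p_{j-1}\varepsilon_{j-1}(i)=\sigma^G(i)$$
again. Thus all $2^D$ points are vertices. Each of the $D$ edges at one of them leads to another. Since the graph of a pointed polyhedron is connected, there are no further vertices or edges.

The index $g_j$ is the first one after $g_{j-1}$ at which $\sigma^G$ differs from $p_{j-1}\varepsilon_{j-1}$. So $\sigma^G$ determines $G$. The number of spaced sets is
$$2^D\binom{\lfloor n/2\rfloor-2D}{D}\ge\frac{(n-6D+1)^D}{D!},$$
while $Z\le(n+2)^D/D!$ by (1.2). The ratio is at least $1-7D^2/n$. ⊠

Fix a spaced $G$. A sequence $(i_1,\dots,i_k)$ with $i_j\in\{f_j,g_j\}$ is *admissible* if

$$\sigma^G(i_j)\,\varepsilon_{j+1}(i_j)=q_{j-1}\qquad(j\le k),$$

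where $q_{j-1}$ is computed from that sequence. Put $\eta_j=p_jq_j$. Then $\eta_0=1$ and $\eta_j=\eta_{j-1}u_{j-1}(i_j)u_{j+1}(i_j)$. In particular,

$$\eta_j=\eta_{j-1}\quad\text{if }j,\,j+1\in F.\tag{3.1}$$

Let $X_k$ be the number of admissible sequences of length $k-1$, so that $X_1=1$.

**Lemma 3.2.** We have $L(\sigma^G)=X_1+\dots+X_D$. An admissible sequence of length $j-1<D-1$ has

- exactly one admissible extension if $j\notin F$;
- two if $j\in F$ and $w(g_j)=-\eta_{j-1}$;
- none otherwise.

*Proof:* Write $\sigma=\sigma^G$. From the definitions,

$$\sigma(g_j)\varepsilon_j(g_j)=p_j,\qquad\sigma(f_j)\varepsilon_j(f_j)=-p_j.\tag{3.2}$$

An edge of the cube in direction $k$ is a set $E=\{i_j:j\ne k\}$. By Lemma 2.2(b), it is a lower edge exactly when $(i_1,\dots,i_{k-1})$ is admissible and
$$\sigma(i_j)\varepsilon_j(i_j)=q_{j-2}(E)\qquad(j>k).$$
The right side depends only on earlier elements of $E$. By (3.2), these conditions determine $i_{k+1},\dots,i_D$ successively and uniquely. So there are $X_k$ lower edges in direction $k$.

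Next multiply (3.2) by $u_j$. If $j\notin F$, then $u_j(f_j)=u_j(g_j)$, so $\sigma\varepsilon_{j+1}$ takes opposite values at $f_j$ and $g_j$. Exactly one of them is $q_{j-1}$. If $j\in F$, it takes the value $-p_{j-1}w(g_j)$ at both indices. This equals $q_{j-1}$ exactly when $w(g_j)=-\eta_{j-1}$. ⊠

Thus each level in $F$ is a fair bet, in which an admissible sequence is doubled or lost.

**Theorem 3.1.** Let $1\le K\le d-1$ and $n>7d^2$. There are full data of type (c) for which the law of $|S|$ under $\Pr^*$ is within total variation distance $7d^2/n$ of the law

$$\begin{cases}2^k&\text{with probability }2^{-k}\quad(k=1,\dots,K),\\ 2^K(d-K+1)&\text{with probability }2^{-K}.\end{cases}$$

Each of these values has at least $1-7d^2/n$ times the stated probability. For types (b) and (cb), the same holds with $|S|+1$ in place of $|S|$ and $d+1$ in place of $d$.

*Proof:* Take $F=[K]$. By (3.1), $\eta_{j-1}=1$ for $j\le K$.

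Suppose the first $j\le K$ with $w(g_j)=+1$ is $k$, an event of probability $2^{-k}$. Then the $X_j$ are $1,2,\dots,2^{k-1},0,\dots,0$, so $L+1=2^k$. If there is no such $j$, they are $1,2,\dots,2^{K-1}$ followed by $D-K$ terms equal to $2^K$. Then $L+1=2^K(D-K+1)$. Lemmas 2.3 and 3.1 complete the proof. ⊠

**Corollary 1.** At $t=2^K(d-K+1)$, these data of type (c) attain the bound (1.1) up to a factor $1-O(K/d+d^2/n)$.

**Corollary 2.** For $K=d-1$, these data of type (c) satisfy, for every $\gamma>0$,

$$\Pr{}^*[\,|S|\le4\,]\ge\tfrac34(1-7d^2/n),\qquad E^*|S|^{1+\gamma}\ge(1-7d^2/n)\,2^{\gamma d+1}.$$

Moreover, at least $(1-7d^2/n)\binom nd$ bases lie on the path of some occurrence with $|S|=2^d$.

*Proof:* Only the last assertion needs an argument. A fraction $2^{1-d}$ of the spaced sets have $w(g_j)=-1$ for all $j<d$, and each gives a path through all $2^d$ vertices of its cube. A basis belongs to at most two such cubes. Indeed, for $j<d$ the sign $w(i_j)$ tells whether $i_j$ is $f_j$ or $g_j$, and $f_j$ determines $g_j$. So these paths cover at least as many bases as there are spaced sets. ⊠

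Now fix a type and a sequence of dimensions with $\mu\to\infty$ and $n/\mu^2\to\infty$. Call a law $\nu$ on $[0,\infty)$ *attainable* if there are full data for each term of the sequence, possibly selected at random from a finite list, such that the law of $|S|/\mu$ under $\Pr^*$ converges weakly to $\nu$.

**Lemma 3.3.** Let $0\le\alpha<\beta$, let $K\ge0$ be an integer, and suppose $\alpha'=\alpha+2^{-K}(\beta-\alpha)<1$. Then the law with mass $2^{-K}$ at $\beta$ and the remaining mass at $\alpha$ is attainable.

*Proof:* Put $J=\lfloor\alpha D\rfloor$ and $J'=\lfloor\alpha'D\rfloor$. For large $D$ take

$$F=\{J+1,\dots,J+K\}\cup\{J'+1,\dots,D-1\},$$

and choose a spaced $G$ uniformly. By Lemma 3.2, $X_k=1$ for $k\le J+1$. The unique admissible sequence of length $J$, and hence $\eta_J$, depends only on $g_1,\dots,g_J$.

By (3.1), $X_{J+K+1}=2^K$ if $w(g_{J+1})=\dots=w(g_{J+K})=-\eta_J$, and $X_{J+K+1}=0$ otherwise. The first case has probability $2^{-K}$. This value of $X_k$ persists up to $k=J'+1$.

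In the second interval of $F$, the sign $\eta$ of each admissible sequence stays constant. So none survives once $w(g_j)$ has taken both values there. Let $\Lambda$ be the length of the initial run of equal signs among $w(g_{J'+1}),\dots,w(g_{D-1})$. Then
$$\sum_{k>J'}X_k\le2^{K+\Lambda+1},\qquad \Pr[\Lambda>l]\le2^{-l}.$$
Consequently $L-J-X_{J+K+1}(J'-J)$ is bounded in probability. So $L/D$ tends in law to $\beta$ with probability $2^{-K}$ and to $\alpha$ otherwise. Apply Lemmas 2.3 and 3.1. ⊠

**Theorem 3.2.** Suppose $\mu\to\infty$ and $n/\mu^2\to\infty$. For each of the three types, every attainable law has mean at most $1$, and every law on $[0,\infty)$ with mean at most $1/2$ is attainable.

*Proof:* The first assertion follows from Theorem 1.1 and Fatou's lemma.

The attainable laws form a convex set, because $Z$ is the same for all full data and so mixing the data mixes the conditional laws. They also form a weakly closed set, by a diagonal argument. Hence Lemma 3.3 extends to $\alpha'=1$. With $K=0$, it shows that every point mass in $[0,1]$ is attainable.

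Let $\nu$ have mass $\pi\in(0,1)$ at $\beta$ and mass $1-\pi$ at $\alpha<\beta$, with mean at most $1/2$. Choose $K\ge0$ with $\pi\le2^{-K}<2\pi$. Then
$$\alpha+2^{-K}(\beta-\alpha)\le2\bigl(\alpha+\pi(\beta-\alpha)\bigr)\le1.$$
So $\nu$ is a mixture of the law in Lemma 3.3 and the point mass at $\alpha$, and is attainable.

The laws with a given finite support and a given mean form a polytope whose vertices have at most two atoms. This settles all finitely supported laws with mean at most $1/2$. Any other law with mean at most $1/2$ is a weak limit of these, by truncating and rounding down. ⊠

**Corollary 1.** Under the same assumptions, a law on $[0,\infty)$ is attainable after multiplication of the variable by some positive constant if and only if its mean is finite.

## 4. Arbitrary $m$ and $d$

When $n$ is comparable to $D$, spaced sets are rare. We shall instead group the bases into classes which share a path, and count the classes.

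Divide the indices into *blocks* $\{2z-1,2z\}$. Given a set $I$, assign to block $z$ a *symbol* according to which of its two indices belong to $I$:

| Size of $I\cap[2z-2]$ | neither | first only | second only | both |
|---|---|---|---|---|
| even | $(+,+)$ | $(-,-)$ | $(-,-)$ | $(-,+)$ |
| odd | $(+,+)$ | $(-,+)$ | $(+,-)$ | $(+,-)$ |

Let $M_z(I)$ be the number of subsets of $[2z]$ which have the same size and the same first $z$ symbols as $I\cap[2z]$. Thus $M_0=1$. Call a block *single* if it contains exactly one element of $I$.

**Lemma 4.1.** The ratio $M_z(I)/M_{z-1}(I)$ is $1$ or $2$. It is $1$ if block $z$ is disjoint from $I$. It is $2$ at the first, third, fifth, … single block.

*Proof:* We claim that the sets producing a given string of symbols either all have one size, or have two sizes $2h$ and $2h+1$ in equal numbers. Let $M$ be the number of sets of each occurring size, and append a symbol.

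- The symbol $(+,+)$ changes nothing.
- The symbol $(-,-)$ discards the sets of odd size and extends each set of even size in two ways. One size remains, with $2M$ sets.
- The symbol $(-,+)$ extends each set in one way, taking both sizes $2h$ and $2h+1$ to $2h+2$. One size remains, with $M$ or $2M$ sets.
- The symbol $(+,-)$ discards the sets of even size and extends each set of size $2h+1$ once to size $2h+2$ and once to size $2h+3$. Each new size has $M$ sets.

This proves the claim by induction, and with it the first two assertions. The odd-numbered single blocks are preceded by an even number of elements, so their symbol is $(-,-)$. ⊠

For $N=2z<n$ define a table by

$$\varepsilon_r(i)=(-1)^{\lfloor r/2\rfloor}\ \text{ for even }i\le N,\qquad\varepsilon_r(i)=1\ \text{ otherwise}.$$

Then $u_r(i)=(-1)^r$ for even $i\le N$, and $u_r(i)=1$ otherwise. In particular $q_j=p_j$. Call a $D$-set $B$ *$z$-regular* if $N+1\notin B$ and $|B\cap[N]|\le D/2$.

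**Lemma 4.2.** To each $z$-regular $B$ one can assign a sign vector $\sigma$ with $L(\sigma)\ge M_z(B)D/2$, in such a way that exactly $M_z(B)$ sets are assigned this vector.

*Proof:* Let $I=B\cap[N]$, $\ell=|I|$ and $B\setminus I=\{g_1,\dots,g_{D-\ell}\}$. For $i\le N$, with $j=|I\cap[i-1]|$, put

$$\sigma(i)=\begin{cases}p_j(I)\varepsilon_j(i)&i\notin I,\\ p_j(I)\varepsilon_{j+2}(i)&i\in I.\end{cases}$$

For $i>N$ put $\sigma(i)=p_\ell(I)(-1)^{|\{l:\,g_l\le i\}|}$.

For $0\le a\le z$ let $\Omega_a=(p_j,(-1)^{\lfloor j/2\rfloor}p_j)$, where $p_j=p_j(I)$ and $j=|I\cap[2a]|$. Substitution shows that the first coordinate of $\Omega_a$ is $\sigma(2a+1)$ and, for $a\ge1$, the second is $\sigma(2a)$. Also $\Omega_0=(+,+)$.

Passing an element of $I$ multiplies this pair coordinatewise by $(-,-)$ if the current count $j$ is even. If $j$ is odd, the factor is $(-,+)$ for an odd index and $(+,-)$ for an even index. Hence $\Omega_a/\Omega_{a-1}$ is the symbol of block $a$.

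So the restriction of $\sigma$ to $[N+1]$ determines the first $z$ symbols and is determined by them. The sign changes after $N+1$ give the $g_l$, and hence $\ell$. Therefore the sets assigned $\sigma$ are exactly the sets $I'\cup(B\setminus I)$, where $I'$ is one of the $M_z(B)$ sets with the size and symbols of $I$.

Fix such an $I'$. For $0\le h\le D-\ell$ put

$$B_h=I'\cup\{g_1-1,\dots,g_h-1\}\cup\{g_{h+1},\dots,g_{D-\ell}\}.$$

If $i>N$ and $i\notin B_h$, the number of elements of $B_h\setminus I'$ below $i$ is $|\{l:g_l\le i\}|$. By Lemma 2.2(a), applied also to the indices $i\le N$, we get $v_{B_h}\in C_\sigma$.

For $h\ge1$ let $E=B_{h-1}\cap B_h$. By Lemma 2.2(b) and $q_j=p_j$, its multipliers have the following signs:

- $\sigma(i)$ at each $i\in I'$;
- $p_\ell(I)(-1)^{l-1}=\sigma(g_l-1)$ at $g_l-1$, for $l<h$;
- $p_\ell(I)(-1)^{l-2}=\sigma(g_l)$ at $g_l$, for $l>h$.

So $E$ is a lower edge. Different pairs $(I',h)$ give different edges, and there are $M_z(B)(D-\ell)\ge M_z(B)D/2$ pairs. ⊠

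**Lemma 4.3.** Let $n\ge2D-2$ and let $k$ be an integer with $1\le k\le D/800$. For some $z$, a uniformly chosen $D$-set $B$ is $z$-regular and has $M_z(B)=2^k$ with probability at least $e^{-7}/(42k)$.

*Proof:* Put $\rho=D/n\le0.55$, $W=\lceil1/\rho\rceil\le1.55/\rho$ and $R=20kW$. Then $2R+2W\le n/12$.

Reveal $B$ one index at a time within the first $R+W$ blocks. The next index belongs to $B$ with conditional probability at most $12\rho/11\le0.6$. This probability is at least $\rho/2$ as long as at most $D/2$ elements have appeared. Under the latter condition, the next block is single with probability at least $0.4\rho$.

Stop when $2k$ single blocks have appeared, or more than $D/2$ elements have appeared, or $R$ blocks have been read. The expected number of blocks read is at most $2k/(0.4\rho)\le R/4$. So we read all $R$ with probability at most $1/4$. Also $E|B\cap[2R]|\le D/12$, so $|B\cap[2R]|>D/2$ with probability at most $1/6$.

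Let $T$ be the first $z$ with $M_z(B)=2^k$. By Lemma 4.1, with probability at least $1/2$ we have $T\le R$ and $|B\cap[2T]|\le D/2$. This event depends only on the blocks up to $T$. Given those blocks, the next $W$ blocks miss $B$ with probability at least
$$(1-12\rho/11)^{2W}\ge e^{-48\rho W/11}\ge e^{-7}.$$
In that case each of $z=T,\dots,T+W-1$ has the required property. Averaging over the at most $R+W\le21kW$ possible values of $z$ proves the lemma. ⊠

**Lemma 4.4.** Let $D\in\{\mu,\mu+1\}$, $n\ge2D-2$ and $\mu\le t\le2^{\mu/800}$. For some table, at least

$$\kappa_1\binom nD\frac{\mu}{t\log_2(4t/\mu)}$$

sign vectors have $L\ge t$.

*Proof:* Let $k\ge1$ be the least integer with $2^{k-1}\mu\ge t$. The hypothesis and $\mu\ge 2$ force $\mu\ge800$, so
$$k\le\log_2(4t/\mu)\le\log_2t\le D/800.$$
Take $z$ from Lemma 4.3. By Lemma 4.2, the sets counted there give at least $e^{-7}\binom nD/(42k2^k)$ different sign vectors. Each has $L\ge2^{k-1}D\ge t$. ⊠

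**Theorem 4.1.** For all $m,d$ with $\mu\ge2$, each of the three types, and every $t$ with $\mu\le t\le2^{\mu/800}$, there are full data such that

$$\Pr{}^*[\,|S|\ge t\,]\ge\frac{\kappa_2\,\mu}{t\log_2(4t/\mu)}.$$

*Proof:* Combine Lemmas 4.4 and 2.3 with (1.2). ⊠

**Corollary 1.** Whenever $\mu$ is sufficiently large, there are full data of each type with

$$E^*|S|^{1+\gamma}\ge\kappa_3\,2^{\gamma\mu/800}\qquad\text{for all }\gamma>0.$$

In particular, the variance is exponential in $\mu$.

*Proof:* Take $t=2^{\mu/800}$, and recall that $E^*|S|\le\mu+1$. ⊠

## 5. The Lexicographic Self-Dual Simplex Method

The Self-Dual method solves $\max\{c^Tx:Ax\le b,\ x\ge0\}$ by following the optimal bases of

$$\max\ (c-\theta c')^Tx\quad\text{s.t. }Ax\le b+\theta b',\ x\ge0$$

as $\theta$ decreases from $\infty$ towards $0$. Here $b'$ and $c'$ are fixed positive vectors, and the random negations apply only to $A,b,c$. The values of $\theta$ with an optimal solution form an interval. So the method visits every basis which is the only optimal one for some $\theta>0$.

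In the *lexicographic* method, the coordinates of $b'$ and $c'$ are distinct powers of a sufficiently small $\delta>0$, and all those of one vector exceed all those of the other. With the appropriate one of the two orders, the expected number of pivots is $O(\mu^2)$ for nondegenerate data [3,16]. Our result covers both orders. We drop the assumption $d\le m$. By duality and relabelling, it is enough to treat

$$(b'_1,\dots,b'_m,c'_1,\dots,c'_d)=(\delta^n,\delta^{n-1},\dots,\delta).$$

**Theorem 5.1.** For all $m,d$ with $\mu\ge2$ and every $t$ with $\mu\le t\le2^{\mu/800}$, there are full data $A,b,c$ such that, for all sufficiently small $\delta$, the lexicographic method makes at least $t$ pivots with probability at least

$$\frac{\kappa_4\sqrt\mu}{t\log_2(4t/\mu)}.$$

*Proof:* Take the table of Lemma 4.4 with $D=\mu$ and with $2\mu-2$ rows. Choose $H$ larger than all $|\theta_E|$ and all $|y_1(v_B)|$. Then choose $H'$ so that $\phi(y)=y_2-Hy_1+H'$ is positive at all $v_B$.

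By Lemma 2.1, we may use
$$x_j=s_j(y)\quad(j<\mu),\qquad x_\mu=y_1+H$$
as affine coordinates. Let the first $\mu-1$ constraints be $s_\mu\ge0,\dots,s_{2\mu-2}\ge0$, and let constraint $\mu$ be $\phi\le0$. All remaining data are arbitrary. Consider the occurrences in which neither column $\mu$ nor row $\mu$ is negated. They have probability $1/4$, and the signs of the other first $\mu-1$ columns and rows give a uniform $\sigma\in\{\pm1\}^{2\mu-2}$.

Let $E$ be a lower edge of $\sigma$, let $y^*$ be its midpoint, and put $\zeta=\phi(y^*)>0$. Lemma 2.2(b) gives

$$(\theta_E+H)\,e_1=\sum_{i\in E}\lambda_i\nabla s_i-\nabla\phi,\qquad\theta_E+H>0.$$

So $E$ together with constraint $\mu$ defines an optimal basis of

$$\min\ x_\mu\quad\text{s.t. }y\in C_\sigma,\ \ \phi(y)\le\zeta,\ \ x_\mu\ge0.\tag{5.1}$$

Its basic variables and its multipliers are strictly positive. These finitely many strict inequalities persist when we perturb $A,b,c$ slightly to make them full.

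Now put $\theta=\zeta/b'_\mu$, divide the objective by $\theta c'_\mu$, and let $\delta\to0$. The relaxation $\theta b'_i$ tends to $0$ for $i<\mu$, equals $\zeta$ for $i=\mu$, and tends to $\infty$ for $i>\mu$. The objective coefficient of $x_j$ tends to $0$ for $j<\mu$, to $-1$ for $j=\mu$, and to $-\infty$ for $j>\mu$.

Extend the optimal basis of (5.1) by keeping $x_j=0$ for $j>\mu$ and leaving the constraints $i>\mu$ slack. For small $\delta$ it is primal and dual feasible with strict inequalities. So it is the only optimal basis at this $\theta$, and the method visits it.

Different lower edges give different bases. None is the starting basis, since $x_\mu$ is basic. Hence at least $L(\sigma)$ pivots are made. Lemma 4.4 and the inequality $\binom{2\mu-2}{\mu}\ge4^{\mu-1}/(4\sqrt\mu)$ finish the proof. ⊠

**Corollary 1.** For sufficiently large $\mu$ there are full data such that, for every $\gamma>0$, the moment of order $1+\gamma$ of the number of pivots of the lexicographic method is at least $\kappa_5\,\mu^{-1/2}\,2^{\gamma\mu/800}$.

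## 6. Concluding Remarks

(a) Theorem 3.2 determines the limit laws up to scale, but leaves a factor of two in the scale. Lemma 3.3 and its limiting case supply many laws with mean between $1/2$ and $1$. We do not know whether all such laws are attainable. A test case is the law with mean $1$ supported on $\{0,1.7\}$.

(b) The limit laws were obtained only for $n/\mu^2\to\infty$. For other shapes we have proved the tail estimate of Theorem 4.1. We do not know whether its logarithmic factor is needed, and have not tried to optimize the constant $800$.

(c) The entries of $\Gamma$ have $O(nD^2\log D)$ bits, but their magnitudes differ enormously. Our results do not concern Gaussian or well-scaled data. They show that the small variance seen in experiments cannot be deduced from sign symmetry and nondegeneracy alone, although these two assumptions determine the mean exactly.
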